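# A SHORT PROOF FOR APPROXIMATING TIME-DEPENDENT SHORTEST TRAVEL TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the result of Kontogiannis and Zaroliagis on $(1+\varepsilon)$-approximating shortest-travel-time functions, for $0<\varepsilon\le1$, in strictly FIFO networks with continuous, periodic, piecewise linear delays and positive travel times. We stay within their bounds on the number of shortest-path computations. On each interval between concavity-spoiling departure times, the output has at most twice the minimum number of linear pieces for a single destination, and less than three times the minimum when all destinations are treated together.

*Key words and phrases.* Time-dependent shortest paths, FIFO property, concave functions, interval covering.

## 1. Introduction

The time needed to drive along a road depends on when one enters it. In a network of such roads, a model going back to Cooke and Halsey [1], the shortest travel time between two vertices is a function of the departure time. This function can have superpolynomially many breakpoints even when all delays are piecewise linear [5]. One therefore looks for a small approximation that can be built from few shortest-path computations.

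Kontogiannis and Zaroliagis [8] give such approximations, first for one origin-destination pair and then for one origin and all destinations. Their report has no numbered theorem. We take its main result to be the approximation, space and time guarantees of its Section 5, which we state and prove as Theorem 3.1.

The proof rests on two facts about a concave function. First, bisection can fail to approximate it only on a few cells of each length, next to the two ends of its domain. These cells can be bounded for all destinations at once, which gives the time bound. Second, two sampled tangents can replace any one piece of an optimal approximation. A greedy interval cover then gives the space bound.

### 1.1. Notation

Let $G=(V,A)$ be a directed graph in which every vertex is reachable from an origin $o$. Each arc $a$ has a continuous, piecewise linear (pwl) delay $D[a]:\mathbb R\to\mathbb R_{\ge0}$ of period $T$. The affine pieces of a pwl function are its *legs*. We assume the *strict FIFO property*: all delay slopes exceed $-1$, so $Arr[a](t)=t+D[a](t)$ is strictly increasing.

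Arrival functions compose along a path. Their minimum over the simple $ov$-paths is the earliest-arrival function $Arr[o,v]$, and $D[o,v](t)=Arr[o,v](t)-t$ is the shortest travel time. Thus $Arr[o,v]$ is an increasing pwl bijection of $\mathbb R$ that commutes with translation by $T$.

As in [8], arithmetic is exact and time is measured in *probes*, that is, runs of the time-dependent Dijkstra algorithm [4].

- A *forward probe* at time $t$ returns $D[o,v](t)$ for all $v$, together with a shortest-path tree.
- A *backward probe* from $v$ at time $\tau$ runs on the reversed network and returns the departure time $t$ with $Arr[o,v](t)=\tau$.

## 2. Concavity and Tangents in FIFO Networks

A breakpoint of an arc delay is *concavity-spoiling* if the slope increases there. Suppose that the network has $K^*$ of them per period. Call a departure time $t$ concavity-spoiling if, for some arc $a$ with tail $u$, the time $Arr[o,u](t)$ is such a breakpoint of $D[a]$. There are at most $K^*$ of these times in $[0,T)$, and $K^*$ backward probes find them. They cut $[0,T]$ into at most $K^*+1$ closed intervals, which we call *windows*. This decomposition is from [5, 8].

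A *tangent* of a function $f$ at a point $t$ of a window $I$ is an affine function $\ell$ with $\ell(t)=f(t)$ and $\ell\ge f$ on $I$.

**Proposition 2.1.** *Every $D[o,v]$ is concave on every window $I$. A forward probe at $t\in I$ yields, for every $v$, a tangent of $D[o,v]$ at $t$ with slope greater than $-1$.*

*Proof.* Let $f=D[o,v]$, and let $P$ be the travel-time function of the tree path to $v$. Since $P\ge f$ with equality at $t$, the one-sided slopes at $t$ satisfy $f'_-\ge P'_-$ and $P'_+\ge f'_+$.

If $t$ is interior to $I$, the path enters each of its arcs $a$ at a time near which $Arr[a]$ is increasing and concave. So $P$ is concave near $t$, and
$$f'_-\ \ge\ P'_-\ \ge\ P'_+\ \ge\ f'_+ .$$
Hence the pwl function $f$ is concave on $I$, and $P'_+$ is the slope of a tangent. At the left end of $I$ the slope $P'_+$ still works, and at the right end $P'_-$ does.

Finally, $1+P'_\pm$ is the product of the corresponding one-sided slopes of the functions $Arr[a]$ along the path. These products are positive, and one pass down the tree computes them all. □

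We count this pass as part of the probe. Ties between shortest paths may be broken arbitrarily.

## 3. Approximation Algorithms for Travel-Time Functions

Windows are treated separately, so the costs for a whole period are sums over at most $K^*+1$ instances of the following problem.

**Definition 3.1.** Travel-Time Approximation in a Window (TTA)

| | |
|---|---|
| INPUT: | A network as in Section 1.1, an origin $o$, a window $I$ of length $L$, and $0<\varepsilon\le1$. A nonempty set $Z$ of destinations, with $D[o,v]>0$ on $I$ for all $v\in Z$. |
| GOAL: | For each $v\in Z$, continuous pwl functions on $I$ with $\underline D[o,v]\le D[o,v]\le\overline D[o,v]\le(1+\varepsilon)\,\underline D[o,v]$. |

It suffices to find $\overline D[o,v]$ with
$$D[o,v]\le\overline D[o,v]\le(1+\varepsilon)\,D[o,v]\qquad\text{on } I, \tag{1}$$
since $\underline D[o,v]=\overline D[o,v]/(1+\varepsilon)$ then needs no storage of its own.

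Let $k_v$ be the least number of legs of any pwl function satisfying (1), continuous or not. Let $D_{\min}[o,v]$ and $D_{\max}[o,v]$ be the extreme values of $D[o,v]$ on $I$, and put
$$R_v=\frac{D_{\max}[o,v]}{D_{\min}[o,v]},\qquad h_v=\max\{1,\lceil\log_{1+\varepsilon}R_v\rceil\},$$
$$m=\min_{v\in Z}D_{\min}[o,v],\qquad R=\max_{v\in Z}R_v,\qquad \kappa=1+\frac{\min\{1,\ln R\}}{\varepsilon}.$$
Let $\Lambda\ge0$ be an upper bound on the slopes in $I$ of the functions $D[o,v]$, $v\in Z$. The algorithm does not need to know $\Lambda$ or $R$.

**Theorem 3.1.** *TTA can be solved with*
$$\mathcal O\Big(\kappa\,\log\Big(2+\frac{(1+\Lambda)L}{\varepsilon m}\Big)\Big) \tag{2}$$
*forward probes or, alternatively, with*
$$\mathcal O\Big(\kappa\,\log\Big(2+\frac{L}{\varepsilon m}\Big)+\frac1\varepsilon\sum_{v\in Z}\ln R_v\Big) \tag{3}$$
*forward and backward probes, in such a way that:*

*(a) every $\overline D[o,v]$ has at most $\min\{3k_v,\,4h_v\}-1$ legs;*

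*(b) if $Z=\{d\}$, then moreover $\overline D[o,d]$ has at most $2k_d$ legs.*

*The remaining work amounts to $\mathcal O(|Z|)$ arithmetic operations per probe.*

The theorem compares with [8] as follows. We round the logarithmic factors there up to positive integers, as is necessary when, for example, $R=1$.

- **Time.** Since $\kappa\le1+\varepsilon^{-1}\ln R$, bound (2) implies the single-origin bound [8, (27)]. Bound (3) implies the single-pair bound [8, (20), (24)], which allows arbitrary slopes. Both also apply to a single origin with arbitrary slopes, for which [8, §5.2.2] gives no total count.
- **Space.** Part (a) gives the $4h_v$ breakpoints of [8, (26)], and lowers the ratio to the optimum from 4 to 3. Part (b) is the ratio 2 announced for a single pair in [8, §5.1].
- **Compressed storage.** The report also counts a list of half the size, with ratio 2. This list holds every second breakpoint of $\overline D$, and the others are recovered from the adjacent slopes. Stored in that way, our output takes at most $\min\{3k_v/2,\,2h_v\}$ records.

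In [8] the short list also serves as the breakpoint list of $\underline D$. For several destinations we match its size as storage only: our $\underline D$, viewed as a polygon, has the ratio 3 of part (a). Remark 3.1 shows that the bisection described in [8] does not attain ratio 2 for this polygon either.

### 3.1. Earlier Techniques

Imai and Iri [6] approximate an explicitly given pwl function with the fewest legs. For a travel-time function known only through probes, Foschini, Hershberger and Suri [5] use backward probes where it is steep and bisection elsewhere. Omran and Sack [11] reduce the number of probes for a single pair, and we claim no improvement on their count.

Kontogiannis and Zaroliagis [8, 9] share one bisection among all destinations. The analysis in [8] uses a formula for the largest gap between a chord and two tangents, exact one-sided derivatives, certificate failure times, and separate procedures for bounded and unbounded slopes. The later TRAP method [7] samples uniformly and does not need concavity. However, its number of probes is linear in the length of the period, and its size is not bounded in terms of the optimum.

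We keep the shared bisection of [8], the backward step of [5, 8], and the division of the values into geometric bands [8, §5.1.1]. Our count of the bisected cells uses the observation of Magnanti and Stratila [10] that tangents spaced geometrically from the two ends approximate a nonnegative concave function.

The closest precedent for our selection step is the work of Diakonikolas and Yannakakis on small convex Pareto sets [3]. In that setting, Daskalakis, Diakonikolas and Yannakakis [2, §1] note that the output of the Chord algorithm can be pruned to at most twice the optimum. Part (b) is the counterpart of this fact for tangents. Covering an explicitly known concave function by the fewest lines appears in [12]. Our contribution is the combination: a bisection test that can be counted length by length for all destinations together, and a selection that can be done without further probes.

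### 3.2. Sampling and Its Time Complexity

Shift the clock so that $I=[0,L]$. When a destination $v$ is fixed, write $f=D[o,v]$ and $Arr(t)=t+f(t)$, and let $\ell_t$ be the tangent returned by a forward probe at $t$.

A *cell* is an interval $[x,y]$ between consecutive sampled times. It is *good* for $v$ if
$$\ell_y(x)\le(1+\varepsilon)f(x),$$
and *bad* otherwise.

Sample $0$ and $L$ first. By concavity, this reveals $m$. Choose the cutoff $w_0=0$ to obtain (2), or $w_0=\varepsilon m/2$ to obtain (3).

1. While some cell longer than $w_0$ is bad for some $v\in Z$, sample its midpoint.
2. For each $v$ separately, while some cell $[x,y]$ is bad for $v$, use a backward probe to find the time $z$ with $Arr(z)=Arr(x)+\varepsilon f(x)$. Sample $z$ for this destination only.

If $w_0=0$, Step 2 has nothing to do.

**Proposition 3.1.** *The sampling ends, with every cell of every destination good, within the number of probes given by (2) or (3), respectively.*

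*Proof.* Since $\ell_y$ has slope greater than $-1$,
$$\ell_y(x)\le f(y)+(y-x)=f(x)+Arr(y)-Arr(x).$$
Hence every bad cell satisfies
$$Arr(y)-Arr(x)>\varepsilon f(x). \tag{4}$$

*Step 1.* By (4), a bad cell is longer than $\varepsilon m/(1+\Lambda)$. A bisected cell is also longer than $w_0$, and its length has the form $L/2^i$. So the number of lengths that get bisected is bounded, up to a constant, by the logarithm in (2) or (3), respectively. We show that only $\mathcal O(\kappa)$ cells of each length $w$ are bisected.

Put $\mu=1-1/R\le\min\{1,\ln R\}$, so that $f(s)-f(t)\le\mu f(s)$ for all $s,t\in I$. Let $[x,y]$ be a cell of length $w$ for which both $x$ and $L-y$ exceed $3\mu w/\varepsilon$. Concavity and $\ell_y(L)\ge f(L)$ give
$$f(y)-f(x)\le\frac wx\,\big(f(x)-f(0)\big)\le\frac\varepsilon3f(x),$$
$$\ell_y(x)-f(y)=\frac{w}{L-y}\,\big(f(y)-\ell_y(L)\big)\le\frac\varepsilon3f(y).$$
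Thus $\ell_y(x)\le(1+\varepsilon/3)^2f(x)\le(1+\varepsilon)f(x)$, and the cell is good for every destination. As $x$ and $L-y$ are multiples of $w$, at most $2+6\mu/\varepsilon=\mathcal O(\kappa)$ cells of length $w$ remain.

*Step 2.* By (4), the new time $z$ lies in $(x,y)$ and the cell $[x,z]$ is good, so it is never split again. Bad cells now have length at most $\varepsilon m/2$, whence
$$f(z)=(1+\varepsilon)f(x)-(z-x)\ge(1+\varepsilon/2)f(x).$$
In particular, the concave function $f$ is increasing on $[0,x]$. So $f$ grows by a factor of at least $1+\varepsilon/2$ across each of the cells $[x,z]$, and does not decrease between them. There are therefore at most $\log_{1+\varepsilon/2}R_v=\mathcal O(\varepsilon^{-1}\ln R_v)$ of them, at two probes each. □

### 3.3. Space Complexity of the Sampled Tangents

Fix $v$, with samples $0=t_0<\dots<t_N=L$. The *range* of the $j$-th tangent is
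$$C_j=\{t\in I:\ \ell_{t_j}(t)\le(1+\varepsilon)f(t)\}.$$
It contains $t_j$, and it is a closed interval because $\ell_{t_j}-(1+\varepsilon)f$ is continuous and convex. Since every cell is good,
$$[t_{j-1},t_j]\subseteq C_j\qquad(1\le j\le N). \tag{5}$$
If the ranges of some tangents cover $I$, then the minimum of these tangents satisfies (1) and has at most one leg per tangent. So we need a small cover.

**Proposition 3.2.** *(i) At most $2k_v$ ranges suffice to cover $I$.*

*(ii) There is a family of at most $\min\{3k_v,4h_v\}-1$ ranges such that every cell lies within one of them.*

*Proof.* Consider a leg of an optimal approximation, that is, an affine function $g$ with $f\le g\le(1+\varepsilon)f$ on an interval $[p,q]$. Call a sample $t_j\in[p,q]$ *steep* if the slope of its tangent is at least that of $g$. Since $\ell_{t_j}(t_j)\le g(t_j)$, the range $C_j$ contains $[p,t_j]$ if $t_j$ is steep, and contains $[t_j,q]$ otherwise.

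Let $s$ be the last steep sample, or $s=p$ if there is none. Then $[p,s]$ lies in one range. If $s<q$, let $t_j$ be the first sample after $s$. By (5), $C_j$ contains $[s,t_j]$. If $t_j<q$, then $t_j$ is not steep, so $C_j$ also contains $[t_j,q]$. Hence $[s,q]$ lies in one range too, which proves (i).

Every cell inside $[p,q]$ lies in $[p,s]$ or in $[s,q]$. A cell that lies inside no leg has one of the $k_v-1$ junctions of the legs in its interior. Give each such cell its own range by (5). This uses at most $3k_v-1$ ranges in all.

For the other bound, divide $[D_{\min}[o,v],D_{\max}[o,v]]$ into $h_v$ bands, within each of which values differ by a factor of at most $1+\varepsilon$. Classify the samples by the band of their value and by whether their tangent has negative slope. From each class choose a sample $t_j$: the first if the slopes are negative, and the last otherwise. Every $t$ in the class then satisfies
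$$\ell_{t_j}(t)\le f(t_j)\le(1+\varepsilon)f(t).$$
So at most $2h_v$ ranges contain all the samples. A cell lying in none of these ranges starts at the last sample of one that does not contain $L$. There are at most $2h_v-1$ such cells, and (5) supplies a range for each. □

### 3.4. Selecting the Tangents

*Proof of Theorem 3.1.* Sample as in Section 3.2, and fix $v$. For $i<j$, the affine function $\ell_{t_i}-\ell_{t_j}$ is nonpositive at $t_i$ and nonnegative at $t_j$. So the two tangents agree at some $z_{ij}\in[t_i,t_j]$, with $\ell_{t_i}\le\ell_{t_j}$ to the left of this point and $\ell_{t_i}\ge\ell_{t_j}$ to the right. It follows that both ends of $C_j$ are nondecreasing in $j$.

Let $C'_j$ be the largest subinterval of $C_j$ whose ends are samples. Its ends are also nondecreasing in $j$. In each of the two families, consecutive intervals meet, by (5).

In either family, the usual greedy rule finds a smallest cover of $I$. Take the last interval containing $0$, and then repeatedly take the last interval that meets the current one, until $L$ is reached. By induction, the first $r$ choices cover an initial segment of $I$ at least as long as any $r$ intervals can. A single upward scan of the indices carries out the rule with at most $2N$ tests of whether two intervals meet.

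*A given origin and many destinations.* Use the intervals $C'_j$. Their ends are determined by the sampled values and tangents. Being monotone, they are found in $\mathcal O(N)$ operations, with no further probe. By Proposition 3.2(ii), the greedy cover has the size stated in (a).

*A particular origin-destination pair.* Use the intervals $C_j$. If $C_i$ and $C_j$ meet, their union contains $[t_i,t_j]$. Then $z_{ij}$ lies in one of them, and hence in both, because the tangents agree there. Thus they meet exactly when
$$\ell_{t_i}(z_{ij})\le(1+\varepsilon)f(z_{ij}),$$
which one forward probe decides. The at most $2N$ additional probes change only the constant in (2) or (3). By Proposition 3.2, the greedy cover satisfies both (a) and (b).

In both cases, output the minimum of the selected tangents. They are already sorted by slope, so this takes $\mathcal O(N)$ operations. □

The approximations in adjacent windows need not agree at their common end. If continuity over the whole period is wanted, add the tangents at the two ends of each window. This costs at most two more legs per window.

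**Remark 3.1.** The selection cannot be omitted. The function $f(t)=1+\min\{t,1/3\}$ on $[0,1]$ has two legs. On the dyadic cell of length $w$ containing $1/3$, the gap between the chord and the two end tangents is $2w/9$. The bisection of [8] compares this gap with a threshold of at most $4\varepsilon/3$, so it splits the cell whenever $w>6\varepsilon$. As described there, it keeps each of these midpoints, and so stores $\Omega(\log(1/\varepsilon))$ breakpoints.

**Remark 3.2.** For arbitrary slopes, [8, §5.2.2] sets the goal of treating all destinations at the cost of the worst single pair. Bound (2) depends on $\Lambda$ and bound (3) on the number of destinations. Some such dependence is unavoidable for a deterministic algorithm that learns only values and tangents at the departure times of its probes.

To see this, take $f_i(t)=1+\min\{4^it,1\}$ on $[0,1]$ for $i=1,\dots,n$. Here $L=m=1$ and $R=2$, so by (3) each single pair needs $\mathcal O(1)$ probes for fixed $\varepsilon$. With fewer than $n$ probes, the departure times miss one of the disjoint intervals $(4^{-i}/2,\ 2\cdot4^{-i})$. Replacing $f_i$ by its chord on that interval is consistent with every answer, but lowers $f_i(4^{-i})$ from $2$ to $5/3$. For $\varepsilon<1/5$, no output is valid for both functions. Hence $n=\log_4\Lambda$ probes are necessary.
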